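\documentclass{article}
\usepackage[margin=8em]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\sw}{\mathrm{swap}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Quantum approximation of rectangular matrix products\\ using fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical algorithms for approximate matrix multiplication benefit from fast matrix multiplication, while quantum algorithms benefit from faster mean estimation. Apers, Cornelissen and Wang (`25) asked whether one algorithm can have both advantages. We show that it can. Given quantum queries to the entries of $A\in[-1,1]^{n\times q}$ and $B\in[-1,1]^{q\times m}$, with $n\ge m$, we approximate every entry of $AB$ to within $\varepsilon$ in time $\Ot(m^{\omega-2+\eta}(nm+nq\sqrt m/\varepsilon))$, for any fixed $\eta>0$. With current bounds on rectangular multiplication, the exponent $\omega-2\le 1/4$ can be lowered towards $1/5$ as the precision grows. For error $\varepsilon=\Theta(\sqrt q)$, the typical size of an entry for random sign matrices, we multiply an $n\times n$ matrix by an $n\times n^{0.676}$ matrix in subquadratic time, and we beat the current classical exponent for $n\times n$ by $n\times n^\beta$ products for every $0<\beta<1$. We obtain no such improvement for two square matrices.
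\end{abstract}

\section{Introduction}

Two $n\times n$ matrices can be multiplied in time $n^{\omega+o(1)}$, where $\omega\le 9/4$ by a recent result \cite{Ope26a}. Write $\omega(k)$ for the exponent of a product whose three dimensions are $n,n,n^k$, in any order. The same method gives \cite{Uzn26}, \cite[Theorem 1.2]{ABZ26}
\begin{equation}\label{eq:rect}
\omega(k)=2\quad(k\le 1/2),\qquad \omega(k)\le 1+k+\frac1{4k}\quad(k\ge1/2).
\end{equation}
We ask whether a quantum computer can do better when an approximation suffices.

\begin{definition}[Max-norm problem]\label{def:problem}
Given $A\in\Rbb^{n\times q}$, $B\in\Rbb^{q\times m}$ and $\varepsilon>0$, output a matrix $C$ with $\norm{C-AB}_{\max}\le\varepsilon$. By transposing, we assume $n\ge m$.
\end{definition}

Consider matrices with entries $\pm1$. Sketching \cite{Sar06,DKM06} shrinks the inner dimension to $\Ot(q^2/\varepsilon^2)$, after which fast matrix multiplication applies. The quantum algorithms of Shao \cite{Sha18} and of Apers, Cornelissen and Wang \cite{ACW25} take time $\Ot(nm+nmq/\varepsilon)$. The latter applies multivariate mean estimation \cite{CHJ22} to the random walks of Cohen and Lewis \cite{CL99}. Neither gains anything from $\omega<3$, and \cite{ACW25} leaves open whether such a gain is possible. The difficulty is that fast matrix multiplication needs a large batch of explicit vectors, whereas the quantum algorithms hold their vectors in amplitudes.

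Our contributions are the following.
\begin{itemize}
\item We give a quantum algorithm that uses fast matrix multiplication and retains the $1/\varepsilon$ scaling. On sign matrices with $\varepsilon\le q/\sqrt m$, it improves on the earlier quantum bounds by a factor $m^{5/2-\omega-o(1)}$, and by more at high precision.
\item We obtain exponents below \eqref{eq:rect} for rectangular products (Table \ref{tab}). For $n=m$ and a sketch dimension polynomially larger than $n$, the advantage over sketching followed by exact multiplication persists whatever the true values of $\omega(k)$ are.
\item We prove that the number of entry queries is optimal up to logarithmic factors, for bounded entries and $\sqrt m\le\varepsilon\le q/(6\sqrt m)$, when $m$ is a power of two dividing $q$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|c}
Dimensions & Classical, by \eqref{eq:rect} & \cite{Sha18,ACW25} & \textbf{This work} & Lower bound\\\hline
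$n\times n\times n^{1/2}$ & 2 & 2 & \textbf{1.866} & 1.75\\
$n\times n\times n^{2/3}$ & 2.042 & 2.167 & \textbf{1.993} & 1.833\\
$n\times n\times n^{4/5}$ & 2.113 & 2.3 & \textbf{2.095} & 1.9\\
$n\times n\times n$ & 2.25 & 2.5 & 2.25 & 2\\
$n\times n^{3/2}\times n$ & 2.667 & 2.75 & \textbf{2.489} & 2.25\\
$n\times n^{2}\times n$ & 3.125 & 3 & \textbf{2.732} & 2.5
\end{tabular}
\caption{\textbf{Run-time exponents for sign matrices, given by entry queries.} The middle dimension is the inner dimension $q$, and $\varepsilon=c\sqrt q$ for a small constant $c>0$. Sketching saves no polynomial factor at this precision, so the classical column is that of the exact product.}\label{tab}
\end{table}

\subsection{The multiplication algorithm}

Our run-times involve the function
\begin{equation}\label{eq:s}
s(x)=\min_{0\le\lambda\le1}\max\big\{\lambda(\omega-2),\ \omega(2+x-\lambda)-2-x\big\},\qquad x\ge0.
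\end{equation}
It satisfies $s(x)\le\omega-2$. In Section \ref{sec:compare} we derive from \eqref{eq:rect} an upper bound on $s(x)$ that decreases from $1/4$ to $1/5$.

\begin{theorem}[Simplified version of Theorem \ref{thm:main}]
Fix $\eta>0$. After classical preprocessing into a quantum read-only memory, in time nearly linear in the input, the max-norm problem can be solved with high probability in quantum time
\[
\Ot\Big(m^{\omega-2+\eta}\Big(nm+\frac{\sqrt n\,\norm A_F\norm B_F}{\varepsilon}\Big)\Big).
\]
If $\norm A_F\norm B_F/\varepsilon\le\sqrt n\,m^{1+x}$ for a fixed $x\ge0$, then time $\Ot(nm^{1+x+s(x)+\eta})$ suffices. For entries in $[-1,1]$, both bounds hold with entry queries and no preprocessing, with $q\sqrt{nm}$ replacing $\norm A_F\norm B_F$.
\end{theorem}

The outer loop is Jordan's gradient estimation \cite{Jor05}, in the form used for tomography by van Apeldoorn, Cornelissen, Gily\'en and Nannicini \cite{ACGN22}. Our query bound for $n=m$ is essentially theirs. One prepares a superposition over matrices $Y$ and imprints a phase proportional to $\Tr[Y^TAB]$. Each unit of phase requires applying $Y$ to a quantum state, which costs about $\sqrt m$ with standard block-encodings. However, all these applications involve the same $Y$, and they can be made simultaneously.

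\subsection{Applying one unitary many times}

\begin{theorem}[Simplified version of Theorem \ref{thm:par}]
For fixed $x\ge0$ and $\eta>0$, a $d\times d$ unitary given by its entries can be applied to $d^{2+x}$ registers, in any joint state and to inverse polynomial error, with $\Ot(d^{s(x)+\eta})$ gates per register.
\end{theorem}

Statements of this kind are called mass production theorems \cite{Kre23,HKW25}. Sun \cite{Sun26} uses $\Ot(d^2+dW)$ gates for $W$ registers. Recent unitary synthesis algorithms \cite{Ope26b,NSY26} make very few oracle queries, but in our setting the cost of evaluating the oracle counts too.

We treat the registers as identical bosons, each with a position and a \emph{label}. Bosons using $L$ labels occupy a $d\times L$ array of oscillators. On the coordinates of this array, the unitary acts by ordinary matrix multiplication. Nehoran, Slote and Yuen \cite{NSY26} use oscillators, quadratic phases and Fourier transforms in this way for a single register; see also \cite{JIS25}.

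Initially every register needs its own label, which is too many. The main work is to merge labels without touching positions. Compression of this type is familiar from Schur--Weyl duality and random purification \cite{TWZ25}, but we need it at a small cost per particle. We weakly measure a random group of labels, in the spirit of the isotropic measurements of \cite{SJR18}, and rotate the labels according to the outcome. Their populations become uneven, and repetition empties most labels. The measurement and the rotation are again parallel applications of a unitary, now in smaller dimension, so we recurse. Stopping the merging early and finishing with a rectangular product gives the two terms of \eqref{eq:s}.

\subsection{Discussion}

For two square matrices we only match $n^{\omega+o(1)}$, and a quantum speedup there remains open. Any improvement of the exponent $s(0)=\omega-2$ in Theorem \ref{thm:par} would give one, for bounded entries and $\varepsilon=\Theta(\sqrt n)$. For sparse inputs the random walk algorithm of \cite{ACW25} can be faster than ours. Our results are asymptotic, and the hidden factors are very large.

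\section{Preliminaries}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and operator norms, and $\tr$ for the trace divided by the dimension. A subscript on a matrix may indicate the register on which it acts. The notation $\Ot$ hides factors polylogarithmic in the dimensions, the inverse relative precision and the inverse failure probability. These factors may depend on the fixed parameters $x$ and $\eta$.

\subsection{Linear algebra results}

For an orthonormal basis $(e_\alpha)$ of the Hermitian $R\times R$ matrices, and $\iota=\sum_a\ket{aa}$, we have
\begin{equation}\label{eq:basis}
\sum_\alpha e_\alpha\otimes e_\alpha=\sw,\qquad \sum_\alpha e_\alpha^T\otimes e_\alpha=\iota\iota^\dagger,\qquad \sum_\alpha e_\alpha Xe_\alpha=\Tr[X]\,I.
\end{equation}

\begin{lemma}\label{lem:jm}
On $(\Cbb^d)^{\otimes(k+1)}$, let $J=\sum_{j=1}^k\sw_{0j}$. Then $J\succeq-(d-1)$. On the subspace symmetric in registers $1,\dots,k$, the operator $1+J$ is $k+1$ times an orthogonal projector.
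\end{lemma}
\begin{proof}
The eigenvalues of the Jucys--Murphy element $J$ are contents of boxes of Young diagrams \cite{OV96}. By Schur--Weyl duality, only diagrams with at most $d$ rows occur. On the stated subspace, $(1+J)/(k+1)$ is the symmetrizer of all $k+1$ registers.
\end{proof}

\subsection{Computational model and memory}

Time counts one- and two-qubit gates and input queries. An \emph{$F$-encoding} of a matrix $M$ is a unitary mapping
\[
\ket0\mapsto\frac1F\ket0\sum_{i,k}M_{ik}\ket{i,k}+\ket1\ket{\mathrm{junk}}.
\]
Split $A$ into $\lceil n/m\rceil$ blocks $A_I$ of $m$ rows, padding with zeros. We assume an $F_I$-encoding of each $A_I$ and an $F_B$-encoding of $B^T$, with known $F_I,F_B$, together with their controlled versions and inverses. Put $F_A^2=\sum_IF_I^2$.

For entries in $[-1,1]$, two entry queries give encodings with $F_I=F_B=\sqrt{mq}$, so $F_AF_B=O(q\sqrt{nm})$. For general matrices, nearly linear-time preprocessing into a quantum read-only memory gives encodings of cost $\Ot(1)$ with $F_A=\norm A_F$ and $F_B=\norm B_F$ \cite{KP17}. We use no addressable memory beyond this input access.

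\subsection{Classical subroutines}\label{sec:classical}

Let $\MM(d,L)\ge dL$ be the gate cost of multiplying a $d\times d$ matrix by a $d\times L$ matrix, with entries of polylogarithmic length. Recursive bilinear algorithms over $\mathbb Q$, run exactly, add only logarithmically many bits to each entry. So $\MM(d,d^k)=\Ot(d^{\omega(k)+\eta})$ for fixed $k$ and $\eta$. Polylogarithmically many products also compute, to inverse polynomial accuracy,
\begin{itemize}
\item $e^{iY}$ and $(1-iY)^{-1}$ for Hermitian $Y$ of polynomial norm, by repeated squaring and Newton iteration;
\item $\sqrt{1-YY^T}$ for $\norm Y\le1/2$, by its Taylor series.
\end{itemize}

With sorting networks \cite{Bat68}, we can perform batches of table look-ups, count equal records, and route records to prescribed array positions. The cost is nearly linear in the total size of the lists, tables and arrays. If an injective change of list format and its inverse are both computed this way, it can be performed in place without garbage \cite{Ben89}. We call this \emph{re-sorting}.

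\subsection{Quantum subroutines}

We describe some circuits with registers holding real numbers. The next lemma justifies this. Let $Q$ be a power of two, let $h=\sqrt{2\pi/Q}$, and consider the cells of width $h$ centered at $hj$, for $-Q/2\le j<Q/2$. Let $\mathcal J:L^2(\Rbb^D)\to(\Cbb^Q)^{\otimes D}$ list the inner products with the normalized indicators of product cells.

\begin{lemma}[Discretization]\label{lem:disc}
Let $E\ge1$, and let $\Psi\in L^2(\Rbb^D)\otimes\mathcal K$ be a unit vector with $\norm{y_j\Psi},\norm{\partial_j\Psi}\le E$ for all $j$. Let $M(y)$ be unitaries on $\mathcal K$ with $\norm{M(y)-M(y')}\le E(1+\norm y+\norm{y'})\norm{y-y'}$, and let $M_Q$ be their restriction to the grid. Let $\mathcal F_j$ and $\mathrm{QFT}_j$ be the continuous and discrete Fourier transforms in coordinate $j$. Then
\[
\norm{\Psi-\mathcal J^\dagger\mathcal J\Psi},\quad \norm{\mathcal JM\Psi-M_Q\mathcal J\Psi},\quad\norm{\mathcal J\mathcal F_j\Psi-\mathrm{QFT}_j\mathcal J\Psi}\ \le\ \mathrm{poly}(D,E)\,Q^{-1/12}.
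\]
\end{lemma}
\begin{proof}
The first quantity is $O(DEh)$, by Poincar\'e's inequality in each coordinate and Markov's inequality outside the grid. The second is at most $\norm{(M(y)-M([y]))\Psi}\le\mathrm{poly}(D,E)h$, where $[y]$ denotes rounding.

For the third it suffices to treat one coordinate. The two contractions differ by replacing the kernel $e^{-ipy}$ with $e^{-i[p][y]}$. On a window $|p|,|y|\le T$ consisting of whole cells, they differ by $O(T^2h)$ in Hilbert--Schmidt norm. Outside the window, $\Psi$ and $\mathcal F_j\Psi$ have norm at most $E/T$. With $T\approx h^{-1/3}$, the two outputs therefore agree within $O(Eh^{1/3})$ on the window. By the first bound applied to $\mathcal F_j\Psi$, both have norm $1-O(Eh^{1/3})$ there. Hence both have norm $O(Eh^{1/6})$ outside it.
\end{proof}

In every application $D$ and $E$ are polynomial, so logarithmically many qubits per coordinate suffice. The method of Grover and Rudolph \cite{GR02} prepares discretized Gaussians with $\Ot(1)$ gates. For $k=\Ot(1)$, it likewise prepares the discretized Hermite function $h_k$, and the uniform superposition over sorted $k$-element sets of polylogarithmic-length strings.

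\section{Parallel application of a unitary}

\begin{theorem}\label{thm:par}
Fix $x\ge0$ and $\eta>0$, and let $W\le d^{2+x}$ and $\delta\in(0,1/2)$. There is a circuit with $\Ot(d^{2+x+s(x)+\eta})$ gates with the following property. When a control register holds the entries of a $d\times d$ unitary $U$ to $O(\log(d/\delta))$ bits, the circuit maps every unit vector $\ket\psi\ket0$ to within $\delta$ of $(U^{\otimes W}\ket\psi)\ket0$. The control register is unchanged, and may be in superposition.
\end{theorem}

By padding, we assume that $d$ is a power of two.

\subsection{Particles and labels}\label{sec:labels}

Call the $W$ input registers \emph{positions}. Attach to position $i$ the label $\ket i$ and a key in uniform superposition over strings of $O(\log(W/\delta))$ bits. The keys are distinct up to negligible error. Re-sorting by key, a device borrowed from \cite{BKS18}, maps
\[
\ket{z_1,\dots,z_W}\mapsto\frac1{\sqrt{W!}}\sum_{\pi\in S_W}\bigotimes_{j=1}^W\ket{z_{\pi(j)},\pi(j)}\otimes\ket{\mathrm{keys}}.
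\]
Here $\ket{\mathrm{keys}}$ is uniform over increasing sequences. A position and its label form a \emph{particle}. The state is now \emph{symmetric}, meaning fixed by permutations of the particles. The \emph{load} $n_a$ is the number of particles with label $a$, and $a$ is \emph{occupied} if $n_a>0$.

A \emph{label operation} acts only on labels and ancillas, and commutes with permutations of the label registers. Examples are measuring the loads and applying the same unitary to every label. Such operations preserve symmetry, and commute with $U^{\otimes W}$ acting on the positions.

Our circuit symmetrizes, reduces the number of occupied labels by label operations, applies $U^{\otimes W}$, and then reverses the first two stages. All measurements and random choices are recorded coherently in ancillas, so they can be reversed.

\subsection{States with few labels}

\begin{lemma}\label{lem:dense}
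On symmetric states with at most $L$ occupied labels, accompanied by $\ket{\mathrm{keys}}$, we can apply $U^{\otimes W}$ to error $\delta$ with $\Ot(\MM(d,d+L+W/d))$ gates.
\end{lemma}
\begin{proof}
\emph{Spreading the particles.} Compute the loads, and reserve $t_a=\lceil2n_a/d\rceil$ columns for label $a$. This uses at most $L'=L+\lceil2W/d\rceil$ columns. Replace each label by the uniform superposition of its columns. Next apply one common unitary $V$ to every position. It consists of a diagonal of independent uniform $2k$-th roots of unity followed by the Fourier transform, where $k=O(\log(dL'/\delta))$ is a power of two.

A \emph{mode} is a pair consisting of a position and a column. For $\phi=V^\dagger\ket z$ we have $\E(\phi\phi^\dagger)^{\otimes k}\preceq k!\,d^{-k}$. Indeed, this matrix has one block for each multiset of indices, of size at most $k!$ and with entries of modulus $d^{-k}$. A given mode of label $a$ therefore contains $k$ or more particles with probability at most
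\[
\binom{n_a}{k}\,t_a^{-k}\,k!\,d^{-k}\le2^{-k}.
\]
The same bound holds if $U^{\otimes W}$ is applied first. Our task is thus to apply $U'=VUV^\dagger$, and up to negligible error every mode has fewer than $k$ particles both before and after.

Append to each position a qubit in the state $(\ket0-i\ket1)/\sqrt2$. The real orthogonal matrix
\[
O=\begin{pmatrix}\mathrm{Re}\,U'&-\mathrm{Im}\,U'\\ \mathrm{Im}\,U'&\mathrm{Re}\,U'\end{pmatrix}
\]
preserves this qubit and acts as $U'$. So it suffices to apply $O$, with $2dL'$ modes.

\emph{Passing to oscillators.} Re-sort so that each mode stores the sorted keys of its particles, in an array of length $k$. The symmetric basis state with occupation numbers $(j_\mu)$, together with $\ket{\mathrm{keys}}$, becomes the uniform superposition over disjoint key sets of sizes $j_\mu$. This is negligibly far from the product of the uniform superpositions over $j_\mu$-element sets. The errors for different occupation numbers are orthogonal, so the bound extends to superpositions.

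In each mode, compute $j_\mu$, unprepare the key set, and prepare $h_{j_\mu}$. Then erase $j_\mu$: for each $j<k$, subtract $j$ from it conditioned on the oscillator being in state $h_j$. This costs $\Ot(1)$ per mode. We have implemented the usual embedding of symmetric states into $L^2(\Rbb^{2d\times L'})$, under which $O^{\otimes W}$ becomes the change of coordinates $X\mapsto OX$.

\emph{Multiplying.} Add a second array $X'$ with all oscillators in state $h_0$, and perform
\[
X'\leftarrow X'+OX,\qquad X\leftarrow X-O^TX',\qquad X'\leftarrow X'+OX.
\]
The net effect is $(X,X')\mapsto(-O^TX',OX)$. The added state is rotation invariant, so swapping the arrays restores it. Each of the three shears is a phase such as $e^{-i\Tr[P^TOX]}$, conjugated by Fourier transforms on one array, and costs $\Ot(\MM(d,L'))$. All intermediate states satisfy Lemma \ref{lem:disc} with polynomial $E$. Finally, reverse the preparatory steps.
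\end{proof}

\subsection{Making loads uneven}

For a permutation-invariant state $\rho$ of $w$ registers $\Cbb^R$, define
\[
S=R+\sum_{j=2}^w\sw_{1j},\qquad e(\rho)=\frac1R\Tr[\rho\min(S,R)].
\]
By Lemma \ref{lem:jm}, $S\succeq0$, and so $e(\rho)\in[0,1]$. We will show that labels can be unbalanced when $e(\rho)$ is bounded away from zero. First we show that this holds for a random group of labels, whatever the input state.

\begin{lemma}\label{lem:group}
Consider a symmetric state with definite loads, and $M\ge2d$ labels with loads in $[u,2u)$, where $u\ge1$. Choose $R$ of these labels uniformly, where $192u\le R\le M$. Let $\rho$ be the state of the label registers of the particles carrying the chosen labels. Then $e(\rho)\ge1/400$ with probability at least $1/400$.
\end{lemma}
\begin{proof}
Purify the state with a reference system. On a symmetric vector, swapping two labels has the same effect as swapping the two positions. The label and position versions of $S$ thus agree on the state, and they commute, so they have the same spectral distribution. We use the position version, which allows us to measure all labels first. Particle $1$ of the group then has each chosen label with probability at least $1/(2R)$. Ordered by label, the positions are in a state $v$ that is symmetric within each label and does not depend on the choice of group.

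Fix a label $a$ and one of its particles $i$, and condition on $a$ being chosen. For each of the $M$ labels $b$, put $X_b=1+\sum_j\sw_{ij}$, where $j\ne i$ runs over the particles of label $b$. We work in the subspace where the particles other than $i$ are symmetric within each label. Lemma \ref{lem:jm} gives
\[
0\preceq X_b\preceq3u,\qquad\sum_{b\ne a}X_b\succeq M-d.
\]
Now $S$ is the sum of $X_b$ over the chosen labels. Let $S'=S-X_a\preceq S$. Its mean satisfies
\[
\bar S=\E S'\succeq\frac{R-1}{M-1}(M-d)\ge\frac R4.
\]
Put $y=\bar S^{-1}v$, so that $\ip{y,\bar Sy}\le4/R$, and let $\Pi$ project onto $S\le R/64$. We decompose $\Pi v=\Pi(\bar S-S')y+\Pi S'y$. Sampling without replacement does not increase variance, and $X_b^2\preceq3uX_b$. Hence
\[
\E\norm{(\bar S-S')y}^2\le3u\ip{y,\bar Sy},\qquad \norm{\Pi S'y}^2\le\norm{\Pi S'\Pi}\ip{y,S'y}\le\frac R{64}\ip{y,S'y}.
\]
It follows that $\E\norm{\Pi v}^2\le2(3u+R/64)\cdot4/R\le1/4$. Averaging over $a$ gives $\E\,e(\rho)\ge\frac12\cdot\frac34\cdot\frac1{64}>\frac1{200}$. Since $e(\rho)\le1$, the claim follows.
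\end{proof}

Let $R\ge2$ be a power of two. The \emph{feedback step} acts on $w$ registers $\Cbb^R$ as follows. It depends on absolute constants $\theta,K,\xi$ fixed below.
\begin{enumerate}
\item Prepare a register holding a Hermitian $R\times R$ matrix $Y=\sum_\alpha Y_\alpha e_\alpha$, with wavefunction proportional to $\exp(-R\Tr[Y^2]/(4\theta^2))$. Apply $(e^{iY})^{\otimes w}$.
\item Measure the momenta $P_\alpha=-i\partial/\partial Y_\alpha$, and put $P=\sum_\alpha P_\alpha e_\alpha$.
\item Let $G(z)=(1-iz/(KR))^{-1}$. Choose $Z$ uniformly from the two Hermitian matrices $(\mathrm{Re}\,G)(P)$ and $(\mathrm{Im}\,G)(P)$. Choose a uniform nonidentity Pauli matrix $\sigma$, with a uniform sign.
\item Apply $V=\exp(\xi[\sigma,Z])$ to every register, followed by a Clifford unitary diagonalizing $\sigma$. Measure the loads.
\end{enumerate}
This is a label operation. The eigenvalues of $\sigma$ divide the $R$ labels into two halves. Define $\kappa$ so that these halves end up with $w(1+\kappa)/2$ and $w(1-\kappa)/2$ particles.

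\begin{lemma}\label{lem:feedback}
There are absolute constants $\theta,K,\xi,\zeta,c>0$ such that, for every permutation-invariant $\rho$ with $w\le\zeta R^2$ and $e(\rho)\ge1/400$, the feedback step has $\E\kappa^2\ge c$.
\end{lemma}
\begin{proof}
Put $e_0=1/400$, $\theta=e_0/8$ and $\Lambda=KR$, with $K\ge1$ and $\zeta\le1$. Below, $C$ denotes constants depending only on $\theta$. Let $\psi$ be the product of the initial Gaussian and a purification of $\rho$. In this state $\E Y^2=\theta^2I$, and the standard bound for Gaussian matrices gives $\E\norm P^2\le CR^2$.

Let $g_1$ be the expectation of $G(P)$ acting on register $1$ after step 1, and let $g_0$ be the expectation of $\tr G(P)$ at that time. We show that these differ by a constant, and then turn the difference into an imbalance.

\emph{Two preliminary estimates.} Let $H$ be self-adjoint and $\phi$ a unit vector. Put $\chi=G(H)\phi$ and $\beta=\norm{\phi-\chi}$. From $\phi-\chi=-iH\chi/\Lambda$ we get
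\begin{equation}\label{eq:res}
1-\ip{\phi,\chi}=-\frac i\Lambda\ip{\phi,H\chi}=\beta^2-\frac i\Lambda\ip{\chi,H\chi}.
\end{equation}

Next let $N=\sum_\alpha P_\alpha(e_\alpha)_1$. Suppose that $H-N$ is a scalar plus an average of operators $e^{itY_1}Te^{-itY_1}$, with $|t|\le1$, where $T$ is Hermitian, does not act on $Y$, and has norm at most $R+w$. We claim that
\begin{equation}\label{eq:weight}
\norm{N\phi},\ \norm{N\chi}\le CR\qquad\text{for }\phi\in\{\psi,e^{iY_1}\psi\}.
\end{equation}
Let $\nu$ be multiplication by $\norm P$ in the momentum representation. It commutes with $N$, and $N^2\preceq\nu^2$. The function $\norm P$ is $1$-Lipschitz in Frobenius norm, so its matrix gradient has operator norm at most $1$ almost everywhere. Thus $e^{-ir\nu}Y_1e^{ir\nu}-Y_1=-r(\nabla\nu)_1$ has norm at most $|r|$. Duhamel's formula and the resolvent identity give
\[
\norm{[e^{ir\nu},e^{itY_1}]}\le|rt|,\qquad\norm{[e^{ir\nu},G(H)]}\le2|r|(R+w)/\Lambda\le4R|r|.
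\]
For any vector $f$ we have $\norm{\nu f}=\sup_{r\ne0}\norm{(e^{ir\nu}-1)f}/|r|$. Hence $\norm{\nu\phi}\le\norm{\nu\psi}+1$ and $\norm{\nu\chi}\le\norm{\nu\phi}+4R$, which proves \eqref{eq:weight}. The same proof applies on another register, with $e_\alpha^T$ and $Y^T$ replacing $e_\alpha$ and $Y$.

\emph{The value $g_1$ is far from $1$.} Differentiating the exponential gives
\begin{equation}\label{eq:kick}
e^{-iY}P_\alpha e^{iY}=P_\alpha+\int_0^1e^{-itY}e_\alpha e^{itY}\,dt.
\end{equation}
Conjugate $N$ by the couplings to registers $2,\dots,w$. By \eqref{eq:basis} and \eqref{eq:kick}, we get $g_1=\ip{\phi,G(H)\phi}$, where
\[
\phi=e^{iY_1}\psi,\qquad H=N-R+\Delta,\qquad\Delta=\int_0^1e^{itY_1}Se^{-itY_1}\,dt.
\]
The last identity in \eqref{eq:basis} also gives
\[
e^{-iY_1}Ne^{iY_1}\psi=\Big(\frac{iR}{2\theta^2}Y_1+\int_0^1\Tr[e^{itY}]\,e^{-itY_1}\,dt\Big)\psi.
\]
The distribution of $Y$ is unitarily invariant and has mean zero. Since $\E\tr\cos(tY)\ge1-\theta^2/2$, we obtain
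\[
\ip{\phi,N\phi}=R\int_0^1\E|\tr e^{itY}|^2\,dt\ge R(1-\theta^2).
\]
Together with \eqref{eq:weight}, this yields $\ip{\chi,(N-R)\chi}\ge-\theta^2R-C\beta R$. Moreover, $S\succeq\min(S,R)$ and $\norm{e^{-itY_1}\chi-\psi}\le\beta+\theta$, so $\ip{\chi,\Delta\chi}\ge R(e_0-2\beta-2\theta)$. Altogether,
\[
\ip{\chi,H\chi}\ge R(e_0/2-C\beta).
\]
Either $\beta\ge e_0/(4C)$, or $\ip{\chi,H\chi}\ge e_0R/4$. For $K$ large enough, the real part of \eqref{eq:res} in the first case and the imaginary part in the second give
\[
|1-g_1|\ge e_0/(4K).
\]

\emph{The value $g_0$ is close to $1$.} Add to $\psi$ a register $0$ of dimension $R$, maximally entangled with a new reference, and now take $N=\sum_\alpha P_\alpha(e_\alpha^T)_0$. Since $\tr G(P)=\tr G(P^T)$, conjugating by all $w$ couplings gives $g_0=\ip{\psi,G(H)\psi}$, where
\[
H=N+\Delta,\qquad\Delta=\int_0^1e^{-itY_0^T}\,T\,e^{itY_0^T}dt\succeq0,\qquad T=\sum_{j=1}^w(\iota\iota^\dagger)_{0j}.
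\]
The projectors $(\iota\iota^\dagger)_{0j}/R$ have pairwise products of norm $1/R$. So $\norm T\le R+w$, and \eqref{eq:weight} applies with $\phi=\psi$. We have $\ip{\psi,N\psi}=0$ and $\ip{\psi,\Delta\psi}=w/R$. For large $K$, also
\[
\ip{\chi,\Delta\chi}=\ip{\chi,H\chi}-\ip{\chi,N\chi}\le\Lambda+CR\le2\Lambda.
\]
By \eqref{eq:res} and Cauchy--Schwarz,
\[
\beta^2\le|1-g_0|\le\frac{|\ip{N\psi,\chi-\psi}|+|\ip{\psi,\Delta\chi}|}{\Lambda}\le\frac{C\beta}K+\sqrt{\frac{2\zeta}K}.
\]
Therefore $|1-g_0|\le C^2/K^2+2\sqrt{2\zeta/K}$. Choose $K$ large, and then $\zeta$ small, to make this at most $e_0/(8K)$.

\emph{The imbalance.} We now have $|g_1-g_0|\ge2c_1$, with $c_1=e_0/(16K)$. For one of the two choices of $Z$, the observable $(Z-\tr Z)_1$ thus has expectation at least $c_1$ in absolute value. Condition on this choice. Since $\norm Z\le1$,
\[
\big\|V^\dagger\sigma V-\sigma-2\xi(Z-\sigma Z\sigma)\big\|\le8\xi^2.
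\]
Averaging over $\sigma$ gives $\E\sigma=0$ and $\E(Z-\sigma Z\sigma)=\frac{R^2}{R^2-1}(Z-\tr Z)$. By permutation invariance, $\E\kappa$ is the expectation of $(V^\dagger\sigma V)_1$. With $\xi=c_1/8$, we conclude that $|\E\kappa|\ge2\xi c_1-8\xi^2=c_1^2/8$. Removing the conditioning, $\E\kappa^2\ge c_1^4/128$.
\end{proof}

The unitaries in steps 1 and 4 are $O(w)$-Lipschitz in $Y$ and $P$. By Lemma \ref{lem:disc}, a grid of size $\mathrm{poly}(R)$ preserves Lemma \ref{lem:feedback}, with a smaller $c$. The discretized step is still exactly a label operation, and we use it from now on.

\subsection{Merging labels}

Let $T(d,W)$ be the gate count of our circuit for dimension $d$ and at most $W$ registers. Put $\tau=\omega+\eta$ and $C_0=\max(192,2/\zeta)$.

\begin{lemma}\label{lem:merge}
Let $1\le\ell\le d/C_0$. There is a label operation that, on every symmetric state, leaves $O(W/\ell+d\log W)$ occupied labels with probability at least $1-\delta^2$. It can be implemented to error $\delta$ with
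\[
\Ot\Big(W\max_{R\le2C_0\ell}\frac{R^\tau+T(2R,R^2)}{R^2}\Big)
\]
gates. Here $R$ ranges over powers of two, and the recursive calls have error $1/\mathrm{poly}(W/\delta)$.
\end{lemma}
\begin{proof}
We may assume $W\ge8$. Fix a small constant $\gamma\le1/2$, and divide the loads below $\ell$ into $O(\log W)$ classes $[u,(1+\gamma)u)$.

In each round, measure the loads and let $L$ be the number of occupied labels. If $L\le L_*=2W/\ell+C_1d\log W$, for a large constant $C_1$, do nothing further. Otherwise at least half the occupied labels have load below $\ell$. The largest class then has $M=\Omega(L/\log W)$ labels, and $M\ge2d$. Let $R$ be the power of two in $[C_0u,2C_0u)$, so that $R\le M$. Divide this class at random into groups of $R$ labels, leaving out fewer than half of its labels. Each group has $w\le2Ru\le\zeta R^2$ particles. Apply the feedback step to every group.

To measure progress, put $p=1/\ln W\le1/2$ and $\Phi=\sum_an_a^p$, so that $L\le\Phi\le3L$. Consider a group with mean load $\bar u$. Taylor's theorem shows that its contribution to $\Phi$ before the step is at least
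\[
R\bar u^p\big(1-2p(1-p)\gamma^2\big).
\]
By concavity within each half, its contribution afterwards is at most
\[
\frac{R\bar u^p}2\big((1+\kappa)^p+(1-\kappa)^p\big)\le R\bar u^p\big(1-p(1-p)\kappa^2/2\big).
\]
Since $1\le\bar u^p\le3$, the decrease is at least $Rp(1-p)(\kappa^2/2-6\gamma^2)$. Conditioned on all earlier records, the state is symmetric with definite loads. So Lemmas \ref{lem:group} and \ref{lem:feedback} give $\E\kappa^2\ge c/400$. Taking $\gamma$ small, the expected decrease of $\Phi$ in the round is $\Omega(pM)=\Omega(\Phi/\log^2W)$. Initially $\Phi\le W$, and always $\Phi\ge1$. After $O(\log^2W\log(W/\delta))$ rounds, the process has therefore stopped with probability at least $1-\delta^2$.

For a fixed circuit, provide in every round, and for every class, room for $\lfloor W/(Ru)\rfloor=O(W/R^2)$ groups. Rewrite each participating label as a group number and an index in $[R]$. Route the indices of each group to an array of $R^2$ registers $\Cbb^{2R}$, filling unused places with a basis state outside $[R]$. The feedback step now consists of $\Ot(R^\tau)$ gates for state preparation, Fourier transforms and arithmetic, and two calls of cost $T(2R,R^2)$. In these calls the unitaries are extended by the identity. The routing depends only on the group numbers, which do not change, so it can be undone without garbage.
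\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
Run the circuit of Section \ref{sec:labels}, using Lemmas \ref{lem:merge} and \ref{lem:dense}. With exact subroutines, the stages being reversed commute with $U^{\otimes W}$, so all ancillas return to zero. The approximation errors add. For $1\le\ell\le d/C_0$ we obtain
\begin{equation}\label{eq:rec}
T(d,W)\le\Ot\Big(\MM(d,d+W/\ell)+W\max_{R\le2C_0\ell}\frac{R^\tau+T(2R,R^2)}{R^2}\Big).
\end{equation}
Put $g=d^\eta$. We may assume $g\ge(4C_0)^2$ and $d\ge C_0$, because for bounded $d$ Lemma \ref{lem:dense} alone suffices.

We first show that $T(r,r^2)=\Ot(gr^\tau)$ for powers of two $r\le4d$. If $r\le g$, skip merging and apply Lemma \ref{lem:dense} with $L=r^2\le gr$. Otherwise use \eqref{eq:rec} with $\ell=r/g$. Its first term is $\Ot(gr^\tau)$, and the recursive calls have dimension at most $r/\sqrt g$. Inductively the second term is $\Ot(gr^\tau)$ as well. The recursion has depth $O(1/\eta)$. Hence the accumulated overhead is polylogarithmic, and all subroutines need only accuracy $1/\mathrm{poly}(d/\delta)$.

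Finally, use \eqref{eq:rec} with $\ell=\max(1,d^\lambda/C_0)$. This gives
\[
T(d,W)=\Ot\big(d^{\,\omega(2+x-\lambda)+\eta}+d^{\,2+x+\lambda(\omega-2)+2\eta}\big).
\]
Choose $\lambda$ as in \eqref{eq:s} and rescale $\eta$.
\end{proof}

\section{The quantum multiplication algorithm}

\begin{theorem}\label{thm:main}
Fix $x\ge0$ and $\eta>0$. Let $A\in\Rbb^{n\times q}$ and $B\in\Rbb^{q\times m}$, with $n\ge m$, be given by encodings as in Section 2.3, and put
\[
\mathcal Q=nm^{1+x}+\frac{\sqrt n\,F_AF_B}{\varepsilon}.
\]
There is a quantum algorithm that outputs $C$ with $\norm{C-AB}_{\max}\le\varepsilon$ with probability at least $1-\delta$. It uses $\Ot(\mathcal Q)$ calls to the encodings and $\Ot(\mathcal Q\,m^{s(x)+\eta})$ other gates.
\end{theorem}
\begin{proof}
We estimate each block $A_IB$ separately, with failure probability $\delta'=\delta/n$. Put $F=F_IF_B$. Prepare a register $Y\in\Rbb^{m\times m}$ in a real Gaussian wavefunction, under which the entries are independent and centered with variance $v^2$. For a suitable $v=\Theta((m+\log(1/\delta'))^{-1/2})$, we have $\norm Y\le1/2$ except with probability $(\delta'/100)^2$. On this event, the matrix
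\[
O(Y)=\begin{pmatrix}Y&\sqrt{1-YY^T}\\ \sqrt{1-Y^TY}&-Y^T\end{pmatrix}
\]
is orthogonal. We compute it reversibly with $\Ot(m^{\omega+\eta})$ gates.

Let $U_A$ and $U_B$ be the encodings of $A_I$ and $B^T$. Let them share their index registers and use different flag qubits. Let $O(Y)$ act on the row index and one further qubit. The junk terms then drop out, and
\[
\bra0U_A^\dagger\,O(Y)\,U_B\ket0=\frac1F\sum_{i,j,k}[A_I]_{ik}Y_{ij}B_{kj}=\frac{\Tr[Y^TA_IB]}F=:f(Y).
\]
This is a block-encoding of the real scalar $f(Y)$. Block-Hamiltonian simulation for unit time \cite{GSLW19} converts it to the map $\ket0\mapsto e^{if(Y)}\ket0$. For error $\epsilon$, it uses a fixed sequence of $O(\log(1/\epsilon))$ controlled calls to the block-encoding and its inverse.

Run $W=\lfloor m^{2+x}\rfloor$ copies of this circuit in lockstep, on separate workspaces and with the same $Y$. Whenever the copies call the controlled $O(Y)$ or its inverse, they are applying one unitary of dimension $4m$ to $W$ registers. We implement this by Theorem \ref{thm:par}. One such batch imprints the phase $e^{iWf(Y)}$, using $\Ot(W)$ calls to the encodings and $\Ot(Wm^{s(x)+\eta})$ gates. This also covers the computation of $O(Y)$, since \eqref{eq:s} gives $2+x+s(x)\ge\omega$.

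After $b_I$ batches, uncompute $O(Y)$ and measure $Y$ in the Fourier basis. The phase is linear in $Y$. The ideal outcome is therefore Gaussian with mean $b_IWA_IB/F$, with independent entries of standard deviation $1/(2v)$. Multiply it by $F/(b_IW)$. By a union bound, every entry is within $\varepsilon/2$ of its target with probability at least $1-\delta'/2$, for some
\[
b_I=\Ot\Big(1+\frac{\sqrt m\,F_IF_B}{\varepsilon W}\Big).
\]
Inverse polynomial accuracy in the subroutines and in Lemma \ref{lem:disc} keeps the rounding error below $\varepsilon/2$. It also keeps the remaining failure probability, including the contribution of $\norm Y>1/2$, below $\delta'/2$.

By Cauchy--Schwarz, $\sum_IF_I\le\sqrt{2n/m}\,F_A$. Hence $W\sum_Ib_I=\Ot(\mathcal Q)$, which gives both bounds.
\end{proof}

\section{Complexity comparison}\label{sec:compare}

Taking $\lambda=1$ in \eqref{eq:s} and using $\omega(1+x)\le\omega+x$ gives $s(x)\le\omega-2$. By \eqref{eq:rect}, the two terms of \eqref{eq:s} are at most $\lambda/4$ and $1-\lambda+1/(4(2+x-\lambda))$. Equating them yields
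\begin{equation}\label{eq:sbound}
s(x)\le\frac{14+5x-\sqrt{25x^2+60x+16}}{40}.
\end{equation}
The right side decreases from $1/4$ at $x=0$ to $1/5$ as $x\to\infty$.

\begin{corollary}\label{cor}
Let $A$ and $B$ have entries in $[-1,1]$, given by quantum entry queries, and fix $c,\eta>0$.
\begin{enumerate}
\item Fix $0<\beta\le1$. If $q=n$, $m=n^\beta$ and $\varepsilon=c\sqrt n$, the max-norm problem can be solved in time $\Ot(n^{a+\eta})$, where
\[
a=\frac{3+\beta}2+\beta\,s\Big(\frac{1-\beta}{2\beta}\Big)\le\frac32+\frac{3\beta}4.
\]
For $\beta\le0.676$, time $O(n^{1.9996})$ suffices.
\item Fix $k\ge1$. If $m=n$ and $\varepsilon=cq/n^{k/2}$, it can be solved in time $\Ot(n^{a+\eta})$, where
\[
a=\frac{3+k}2+s\Big(\frac{k-1}2\Big)\le\omega+\frac{k-1}2.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\mathcal Q=O(nm^{1+x}+nq\sqrt m/\varepsilon)$. Apply Theorem \ref{thm:main} with $m^x=\Theta(q/(\varepsilon\sqrt m))$. At $\beta=0.676$, the bound \eqref{eq:sbound} gives $a<1.9996$. Smaller $\beta$ follow by padding.
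\end{proof}

In the first case, the exponent is below $2$ for $\beta\le1/2$. For $1/2\le\beta<1$, the classical bound \eqref{eq:rect} exceeds $3/2+3\beta/4$ by $(1-\beta)^2/(4\beta)>0$.

In the second case, suppose $q\ge n^k$. Sketching followed by exact multiplication has exponent $\omega(k)$. Tensoring the three cyclic rotations of a rectangular product gives a square one, so $\omega(k)\ge(k+2)\omega/3\ge\omega+2(k-1)/3$. Our exponent is thus smaller by at least $(k-1)/6$, regardless of future progress on $\omega(k)$.

It remains to prove the lower bound.

\begin{theorem}
Let $m\le n$ be a power of two dividing $q$, and let $\sqrt m\le\varepsilon\le q/(6\sqrt m)$. Solving the max-norm problem for sign matrices with probability $2/3$ requires $\Omega(nq\sqrt m/\varepsilon)$ quantum entry queries.
\end{theorem}
\begin{proof}
Let $H$ be an $m\times m$ Hadamard matrix, and form $B$ by repeating each row of $H$ exactly $g=q/m$ times. Then $AB=ZH$, where each of the $nm$ entries of $Z$ is the sum of its own set of $g$ entries of $A$. From a valid output $C$ we get $\norm{CH^T/m-Z}_F\le\varepsilon\sqrt n$.

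Choose an integer $t\equiv g\pmod2$ with $4\varepsilon/\sqrt m\le t\le6\varepsilon/\sqrt m\le g$, and promise that every entry of $Z$ is $\pm t$. The output then determines the signs of $Z$ with at most $nm/16$ errors. Promise further that these signs form a word of a code with $2^{\Omega(nm)}$ words and distance greater than $nm/8$. Such a code exists by the Gilbert--Varshamov bound, and the output now determines the word exactly.

For a small constant $c'>0$, the multilinear polynomials of degree at most $c'nm$ span a space of dimension smaller than the size of the code. So some nonzero real function on the code is orthogonal to all of them. None of these polynomials has the same sign as this function throughout its support. By the polynomial method \cite{BBC01}, computing this sign requires $\Omega(nm)$ queries to the word.

Deciding whether $g$ signs sum to $t$ or to $-t$ requires $\Omega(g/t)$ queries \cite{NW99}. Bounded-error quantum query complexity is multiplicative, up to constants, under composition of partial Boolean functions \cite{LMR11,Kim13}. The algorithm therefore makes $\Omega(nm\cdot g/t)=\Omega(nq\sqrt m/\varepsilon)$ queries.
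\end{proof}

In this range, Theorem \ref{thm:main} with $x=0$ is query-optimal up to logarithmic factors, and time-optimal up to a further factor $m^{\omega-2+\eta}$. In the settings of Corollary \ref{cor} that lie in this range, the remaining factor is $m^{s(x)+\eta}$.

\begin{thebibliography}{ACGN22}\small
\bibitem[ABZ26]{ABZ26} A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.
\bibitem[ACGN22]{ACGN22} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, G. Nannicini. Quantum tomography using state-preparation unitaries. arXiv:2207.08800.
\bibitem[ACW25]{ACW25} S. Apers, A. Cornelissen, S. Wang. Randomized and quantum approximate matrix multiplication. arXiv, October 2025.
\bibitem[Bat68]{Bat68} K. Batcher. Sorting networks and their applications. AFIPS 1968.
\bibitem[BBC+01]{BBC01} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
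\bibitem[Ben89]{Ben89} C. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput., 1989.
\bibitem[BKS+18]{BKS18} D. Berry et al. Improved techniques for preparing eigenstates of fermionic Hamiltonians. npj Quantum Inf., 2018.
\bibitem[CHJ22]{CHJ22} A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.
\bibitem[CL99]{CL99} E. Cohen, D. Lewis. Approximating matrix multiplication for pattern recognition tasks. J. Algorithms, 1999.
\bibitem[DKM06]{DKM06} P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I. SIAM J. Comput., 2006.
\bibitem[GR02]{GR02} L. Grover, T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
\bibitem[GSLW19]{GSLW19} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
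\bibitem[HKW25]{HKW25} W. Huggins, T. Khattar, N. Wiebe. Productionizing quantum mass production. arXiv:2506.00132.
\bibitem[JIS+25]{JIS25} S. Jain, V. Iyer, R. Somma, N. Bao, S. Jordan. Efficient quantum Hermite transform. arXiv, 2025.
\bibitem[Jor05]{Jor05} S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.
\bibitem[Kim13]{Kim13} S. Kimmel. Quantum adversary (upper) bound. Chicago J. Theor. Comput. Sci., 2013.
\bibitem[KP17]{KP17} I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
\bibitem[Kre23]{Kre23} W. Kretschmer. Quantum mass production theorems. arXiv:2212.14399.
\bibitem[LMR+11]{LMR11} T. Lee, R. Mittal, B. Reichardt, R. \v Spalek, M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
\bibitem[NSY26]{NSY26} B. Nehoran, J. Slote, H. Yuen. All unitaries have constant depth quantum circuits. arXiv:2609.40351.
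\bibitem[NW99]{NW99} A. Nayak, F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.
\bibitem[Ope26a]{Ope26a} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem[Ope26b]{Ope26b} OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math, 2026.
\bibitem[OV96]{OV96} A. Okounkov, A. Vershik. A new approach to representation theory of symmetric groups. Selecta Math., 1996.
\bibitem[Sar06]{Sar06} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. FOCS 2006.
\bibitem[Sha18]{Sha18} C. Shao. Quantum algorithms to matrix multiplication. arXiv, 2018.
\bibitem[SJR+18]{SJR18} E. Shojaee, C. Jackson, C. Riofr\'io, A. Kalev, I. Deutsch. Optimal pure-state qubit tomography via sequential weak measurements. Phys. Rev. Lett., 2018.
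\bibitem[Sun26]{Sun26} F. Sun. Unitary synthesis with a unary tracker. arXiv:2611.34740.
\bibitem[TWZ25]{TWZ25} E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. arXiv, 2025.
\bibitem[Uzn26]{Uzn26} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
\end{thebibliography}
\end{document}
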